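# Thompson Exploration against the Bayes-Optimal Policy in Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian pure exploration with independent arms, where the agent must identify exactly an answer such as the top-$k$ set, a maximum-weight spanning tree, or the ranking of all arms. The optimal policy solves a dynamic program over posteriors, and the known guarantees for tractable policies are asymptotic or lose factors that grow with the problem. We analyze a policy built only from a symmetric form of Thompson exploration. It draws two answers from the posterior and, if they differ, plays a random arm on which they differ. We prove that its Bayes risk is at most $4w+2$ times the optimum, where the width $w$ measures how much of the answer a single arm can change. This holds for every product prior, reward law, number of arms, and price of an error. The ratio is at most $10$ for every matroid and at most $14$ for ranking. The same sampling rule is competitive at fixed confidence, and its cumulative error is competitive at all horizons at once. The linear dependence on $w$ is optimal in two senses. For every family of feasible sets, no sampling rule that sees only the posterior has a ratio below its width. Moreover, no polynomial-time policy has a ratio below $w/2-1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

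## 1 Introduction

In a pure exploration problem, an agent plays the arms of a bandit in order to answer a question about them. It is judged by the number of plays and by whether its answer is correct. The basic question is best arm identification (BAI), but many applications ask for more. A laboratory may need the $k$ most effective compounds, a network operator the cheapest spanning tree, and a benchmark a complete ranking. Questions that ask for the best feasible set of arms are known as combinatorial pure exploration (Chen et al., 2014).

Two kinds of guarantee dominate the literature. The first fixes an instance and lets the error probability $\delta$ tend to zero. In this limit the optimal sample complexity is attainable (Garivier and Kaufmann, 2016; Wang et al., 2021), and top-two Thompson sampling gives up at most a factor of two for its simplicity (Russo, 2016). The second holds for finite $\delta$, but meets the known lower bounds only up to factors that grow with the problem (Chen et al., 2016, 2017; Katz-Samuels et al., 2020; Wang and Zhu, 2022).

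The experiments of Lee et al. (2024) show what the asymptotic theory misses. Their BAI policy is not asymptotically optimal for three or more arms, yet at moderate $\delta$ it uses fewer samples than policies that are. Its new component is *Thompson exploration* (TE), which explores only when a posterior sample contradicts the empirical best arm. They treat TE as a lower-order overhead that replaces forced exploration, and they suggest that it can be attached to other policies.

Under a prior, the best possible performance at a given $\delta$ is well defined, and one can ask how close a simple policy comes to it. This question goes back to the sequential design problem of Chernoff (1959). For BAI, the order of the optimal sample complexity as $\delta\to0$ is known for Gaussian priors (Jang et al., 2024; Huang et al., 2026). It is also known for a broad class of priors on exponential families, with constants that depend on the prior and the number of arms (Russo and Pacchiano, 2026). For top-$k$ selection, Goldberger and Rudi (2026) attain half of the optimal exponent of the posterior opportunity cost.

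Two non-asymptotic results are closest to ours. Sellke and Valiant (2026) proved the conjecture of Guha and Munagala (2014) that Thompson sampling plays suboptimal arms at most twice as often as any policy. Their objective involves a single best arm and no stopping decision. Blanc et al. (2021) evaluate a Boolean function of uniform, noise-free bits with error $O(\delta)$, at a cost within a factor $\mathrm{Inf}/\delta^2$ of the optimum, where $\mathrm{Inf}$ is the total influence; see also Nadimpalli et al. (2025). We know of no published policy with a bounded ratio to the Bayes optimum for identifying top-$k$ sets, matroid bases, or rankings from noisy observations.

**Contribution.** We show that TE alone, without any tracking or gradient step, gives such a policy. The guarantees concern the error averaged over a known product prior. They are not instance-wise $\delta$-PAC guarantees.

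- For every identification problem of width $w$, TE has Bayes risk within a factor $4w+2$ of the optimum. It reaches error $\delta$ with at most $8w$ times the optimal sample complexity at error $\delta/4$.
- Without knowing the horizon, TE has cumulative error within a factor $O(w)$ of a benchmark that uses a different optimal policy for every budget.
- The factor $w$ is necessary for posterior-based sampling rules on every family of feasible sets. A factor $\Omega(w)$ is necessary in the worst case for all polynomial-time policies, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- With arbitrary side observations, a variant of TE loses only two further logarithmic factors.

**Organization.** Section 2 defines the model, the benchmarks, and the width. Section 3 describes the policy and the inequality behind it. Section 4 states the guarantees and the lower bounds. All proofs are in the appendices.

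## 2 Preliminaries

### 2.1 Notation and independent arms

We use the observation model of Sellke and Valiant (2026). Arm $i\in[K]$ is a *tape*
$$X_i=(\theta_i,x_{i,1},x_{i,2},\ldots)$$
with entries in standard Borel spaces. The parameter $\theta_i$ is hidden, and the $m$-th play of arm $i$ reveals $x_{i,m}$. The tapes are independent and their laws are known. Nothing is assumed about the law within a tape. In particular, the model contains exponential family bandits with any product prior.

The agent must identify $f(\theta)$, where $f$ is a measurable function with finitely many values. A policy consists of a sampling rule, a stopping time $\tau$, and a recommendation $\hat a$, and it may use private randomness. Its error is $\mathbb P[\hat a\ne f(\theta)]$. All probabilities include the draw of the tapes.

### 2.2 Bayes-optimal benchmarks

For a positive integer $\lambda$, the price of an error, the Bayes risk of a policy is
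$$R_\lambda=\mathbb E[\tau]+\lambda\,\mathbb P[\hat a\neq f(\theta)].$$
We use three benchmarks, each with no restriction on computation:

- $R^*_\lambda$ is the infimum of $R_\lambda$ over all policies.
- $n^*(\delta)$ is the infimum of $\mathbb E[\tau]$ over policies with error at most $\delta$.
- $e^*(n)$ is the infimum of the error over policies with $\tau\le n$.

### 2.3 Width of an identification problem

We write an answer as a vector $a=(a_1,\ldots,a_K)$ that gives each arm a label. For example, a set of arms is written as its indicator vector. Let
$$D(a,b)=\{i:a_i\neq b_i\},\qquad d(a,b)=|D(a,b)|.$$

We say that $f$ has *width at most* $w$ if, whenever $\theta$ and $\theta'$ differ only in coordinate $i$ and $f(\theta)\ne f(\theta')$,
$$i\in D(f(\theta),f(\theta'))\qquad\text{and}\qquad d(f(\theta),f(\theta'))\le w. \tag{1}$$
The first condition is called non-bossiness in mechanism design (Satterthwaite and Sonnenschein, 1981). Every problem can be written with width at most $K$, by labelling each arm with the whole answer.

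For a family $\mathcal S\subseteq2^{[K]}$ with at least two members, let $w(\mathcal S)$ be the largest value of $|S\triangle S'|$ over pairs that are the only two maximizers of $\sum_{i\in S}v_i$ for some $v\in\mathbb R^K$. These pairs are the edges of the polytope spanned by $\mathcal S$. This quantity is a polyhedral version of the width of Chen et al. (2014).

**Lemma 1.** *With ties broken lexicographically, the following hold.*

1. *Identifying $\arg\max_{S\in\mathcal S}\sum_{i\in S}\theta_i$ has width at most $w(\mathcal S)$. For the bases of any matroid, $w(\mathcal S)\le2$. This includes top-$k$ sets and spanning trees.*
2. *Identifying the ranking of $\theta_1,\ldots,\theta_K$ has width at most $3$.*
3. *Identifying the best of a list of nonempty teams of at most $r$ arms has width at most $2r$, when the score of a team is any measurable function of its members' parameters.*

## 3 Thompson Exploration with Two Draws

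### 3.1 The use of disagreement for sampling

Algorithm 1 changes the exploration step of Lee et al. (2024) in two ways. A second posterior draw replaces the empirical answer, and a uniformly random disputed arm replaces the least played one. Sampling on disagreement also underlies query by committee (Seung et al., 1992), top-two Thompson sampling (Russo, 2016), and the policy of Wang and Zhu (2022).

> **Algorithm 1: Thompson exploration with $L$ rounds**
>
> For $t=1,\ldots,L$:
>
> 1. Draw $\tilde\theta$ and $\tilde\theta'$ independently from the current posterior.
> 2. If $f(\tilde\theta)\neq f(\tilde\theta')$, *request* an arm chosen uniformly from $D(f(\tilde\theta),f(\tilde\theta'))$ and play it. Otherwise play nothing.
>
> Recommend $f(\tilde\theta)$ for one more posterior draw $\tilde\theta$.

A round needs two posterior draws and two evaluations of $f$. For a family $\mathcal S$, these are two calls to a linear optimization oracle.

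The policy is competitive because any accurate policy must also read a fixed fraction of the observations that TE requests. To state this, consider a *query algorithm* that reads whole tapes one at a time. It chooses each tape, and decides when to halt, from a private seed and the tapes already read. Let $Q$ be the set of tapes it reads and $g$ its output.

**Lemma 2.** *Let $f$ have width at most $w$, and let the tapes have any product law. Let $r_i$ be the probability that one round of Algorithm 1 under this law requests arm $i$, and let $G=\sum_i r_i$. Every query algorithm satisfies*
$$G\le 2\,\mathbb P[g\neq f(\theta)]+4w\sum_{i=1}^K r_i\,\mathbb P[i\in Q].$$

The proof uses the decision-tree inequality of O'Donnell et al. (2005), as Blanc et al. (2021) do. Applied to the zero-one loss, that inequality loses the total influence of $f$, which can be of order $K$ even when $w=1$. Applied to the Hamming loss, it charges up to $K$ for one error. We apply it to a scale-free score that compares the output with two posterior draws, which avoids both losses.

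We then charge each request to an observation of the competing policy. This accounting resembles the randomized vertex cover algorithm of Pitt (1985), the witness sets of Bruce et al. (2005), and the free-observation coupling of Sellke and Valiant (2026).

### 3.2 The use of agreement for stopping

Algorithm 1 fixes the number of rounds, while the number of plays is random. When the posterior probability of disagreement is $G$, one play uses about $1/G$ rounds. The policy therefore stops soon after the posterior concentrates, and it gives up after at most $L$ plays on instances that it cannot resolve. Related rules appear in the supermartingale stopping problem of Ma and Tzamos (2023).

## 4 Main Theoretical Results

Throughout this section, $f$ has width at most $w$, where $w$ is a positive integer.

### 4.1 Main theorems

Let $M_L$ be the number of requests made in $L$ rounds.

**Theorem 3.** *Suppose that some policy has $\mathbb E[\tau]=n<\infty$ and error $\delta$. For every $L\ge1$, Algorithm 1 satisfies*
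$$\mathbb E[M_L]\le4wn+2L\delta,\qquad \mathbb P[\hat a\neq f(\theta)]\le\frac{\mathbb E[M_L]}{L}. \tag{2}$$
*In particular, with $L=2w\lambda$,*
$$R_\lambda\le(4w+2)\,R^*_\lambda .$$
*The inequalities (2) remain true if any other policy makes additional plays between the rounds.*

The last statement is a Bayesian form of the suggestion of Lee et al. (2024): the number of exploration rounds is controlled whatever policy TE is attached to.

**Corollary 4.**

1. *If $\delta>0$ and $n^*(\delta/4)<\infty$, there is a least $L\ge0$ for which Algorithm 1 has error at most $\delta$. For this $L$,*
$$\mathbb E[\tau]\le8w\,n^*(\delta/4).$$
2. *For every $\lambda$,*
$$\frac{\mathbb E[M_\lambda]}{4w}\le R^*_\lambda\le2\,\mathbb E[M_\lambda].$$

The value of $L$ in the first part is determined by the model before any play. The second part characterizes the optimal risk up to a factor $8w$ by a quantity that can be estimated by simulating TE.

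Next we remove the parameter $L$. *Anytime TE* repeats rounds indefinitely and counts time in plays. If the posterior of the answer becomes a point mass, it plays arm $1$ from then on. Let $e(t)$ be the error of the most probable answer after $t$ plays. Recommending a posterior draw instead at most doubles this error.

**Theorem 5.** *For all integers $s,n\geq0$ and $T\ge1$, anytime TE satisfies*
$$\sum_{t=s}^{s+T-1}e(t)\le14wn\,e(s)+2T\,e^*(n). \tag{3}$$
*Consequently, for all integers $n,k\ge1$ and $T\ge0$,*
$$e(28wnk)\le4e^*(n)+2^{-k},\qquad \sum_{t=0}^Te(t)\le448w\sum_{t=0}^Te^*(t). \tag{4}$$

Each term $e^*(t)$ in the last sum may use a different policy, optimized for the budget $t$.

The additive term in (4) cannot be dropped for TE. Suppose that two equally likely answers differ on $w\ge2$ arms, one of which reveals the answer at its first play while the others reveal nothing. Then $e^*(1)=0$ but $e(t)=\frac12(1-1/w)^t$.

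### 4.2 Comparison with the best achievable ratios

For paths and matchings the width can grow with the graph. We now show that the dependence on $w$ is not an artifact of the analysis.

#### 4.2.1 Posterior-based sampling rules

Call a sampling rule *posterior-based* if it chooses arms from $f$, $\lambda$, a private seed, and the sequence of posteriors of $\theta$ so far, with no other knowledge of the observation laws. TE and top-two Thompson sampling are examples.

**Theorem 6.** *Let $\mathcal S$ be any family with at least two members, let $w=w(\mathcal S)$, and let $\varepsilon>0$. There are a price $\lambda$ and $w$ models with a common product prior on $\theta$ such that every posterior-based sampling rule has $R_\lambda\ge(w-\varepsilon)R^*_\lambda$ in at least one of them. This holds even if the stopping rule and the recommendation depend on the model.*

Thus, for each family separately, the best worst-case ratio of a posterior-based rule lies between $w(\mathcal S)$ and $4w(\mathcal S)+2$.

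#### 4.2.2 Polynomial-time policies

Consider inputs that consist of an explicitly listed family and a prior with at most two values per arm, where a play of arm $i$ reveals $\theta_i$. Algorithm 1 handles them in time polynomial in the input length and $\lambda$.

**Theorem 7.** *Fix an even $w\ge6$ and a constant $\rho<w/2-1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized policy running in time polynomial in the input length and $\lambda$ has $R_\lambda\le\rho R^*_\lambda$ on all such inputs with $w(\mathcal S)\le w$.*

### 4.3 Side observations

Suppose that the agent chooses among actions $A_1,\ldots,A_J\subseteq[K]$ that cover $[K]$. An action costs one and reveals the next observation of every arm in it. The risk and its optimum now count actions. Feedback graphs are a case with $J=K$.

We keep the requests of Algorithm 1 and serve them by multiplicative weights and rounding, as in online set cover (Alon et al., 2009). Let $\kappa=2\log(2eK)$. Maintain weights $y_j$, initially zero, and write $\bar y_i=\sum_{j:i\in A_j}y_j$. A request for arm $i$ is served in three steps.

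1. Add $1/J$ to every weight.
2. Multiply the weights of all actions containing $i$ by $1+1/(1+\bar y_i)$.
3. Play each action $j$ an independent $\mathrm{Poisson}(\kappa\Delta y_j)$ number of times, where $\Delta y_j$ is its increase in the first two steps. Also play one action containing $i$.

**Theorem 8.** *With $L=\lambda$, this policy satisfies $R_\lambda\le Cw\log(2J)\log(2K)\,R_\lambda^*$ for a universal constant $C$.*

## 5 Conclusion

Thompson exploration was introduced to replace forced exploration. With two posterior draws it becomes a complete policy, whose ratio to the Bayes optimum depends only on the width of the question. This dependence has the optimal order both for posterior-based rules and for efficient policies. Our proofs need independent arms and a correctly specified prior. It remains open whether particular reward families, such as Gaussian rewards, allow ratios much smaller than the width for paths and matchings.

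## A Additional notation

We write $f(X)$ for $f(\theta)$. Under a product law, $X'$ is an independent copy of $X$, and $X^{(i)}$ is $X$ with coordinate $i$ replaced by $X_i'$. Set
$$u_i(a,b)=\frac{\mathbb 1[a_i\ne b_i]}{d(a,b)}\quad(a\ne b),\qquad u_i(a,a)=0.$$
Then
$$r_i=\mathbb E[u_i(f(X),f(X'))],\qquad G=\mathbb P[f(X)\ne f(X')].$$

Let $\mathcal F_t$ be generated by the observations and random choices of TE up to time $t$, and let $N_i(t)$ be the number of observations it has read from arm $i$. Time counts rounds, except in Appendix E, where it counts plays. We write $G_t$ and $r_i(t)$ for $G$ and $r_i$ under the law given $\mathcal F_t$.

To compare TE with a policy $\pi$ that stops almost surely, we run $\pi$ on the same tapes with an independent seed. Let $n_i$ be the number of observations that $\pi$ reads from arm $i$, let $g$ be its recommendation, and let $\delta$ be its error. In these comparisons $\tau$ is the stopping time of $\pi$. Define
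$$Q_t=\{i:N_i(t)<n_i\},\qquad \epsilon_t=\mathbb P[g\neq f(X)\mid\mathcal F_t],$$
so that $\mathbb E[\epsilon_t]=\delta$. A request at time $t+1$ is *useful* if it names an arm of $Q_t$. Let $U_t$ be the indicator of this event.

**Lemma 9.** *Almost surely, given $\mathcal F_t$, the tapes are independent, and some query algorithm reads exactly $Q_t$ and outputs $g$.*

*Proof.* Fix the random numbers used by TE and a vector $m$ of counts. The event $\{N(t)=m\}$ is determined by the first $m_i$ observations of each arm $i$, and on this event these prefixes are exactly what TE has seen. Conditioning each of several independent tapes on its own prefix leaves them independent. The seed of $\pi$ remains independent of them.

The query algorithm simulates $\pi$ from the beginning, using the known prefixes. When $\pi$ first asks for an observation beyond the prefix of arm $i$, it reads the tape $X_i$. This happens exactly when $n_i>N_i(t)$. ∎

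## B Proof of Lemma 1: Widths

**(1) Families of sets.** Let $\theta,\theta'$ differ only in coordinate $i$ and have different optimal sets $S,S'$. Add $\varepsilon^j$ to coordinate $j$ of both vectors. For small $\varepsilon>0$, this realizes the lexicographic rule and gives distinct sets distinct weights.

The best set containing $i$ and the best set avoiding $i$ do not depend on coordinate $i$. Hence they are $S$ and $S'$ in some order, and $i\in S\triangle S'$. At the value of coordinate $i$ where they tie, they are the only two maximizers. Thus $|S\triangle S'|\le w(\mathcal S)$.

Now let the matroid bases $S,S'$ be the only two maximizers of a weight vector. By symmetric exchange, there are $i\in S\setminus S'$ and $j\in S'\setminus S$ such that $S-i+j$ and $S'-j+i$ are bases. Their weights sum to twice the maximum, so both are maximizers. Hence $S'=S-i+j$.

**(2) Rankings.** Label each arm by the arm just below it, and label the last arm by $0$. These labels determine the ranking. Changing $\theta_i$ removes $i$ from the list and reinserts it. If its position changes, so does its label. The only other labels that change belong to its old and new predecessors.

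**(3) Teams.** Label the members of the best team by the name of that team, and all other arms by $0$. If changing $\theta_i$ changes the winner from $S$ to $S'$, one of these two scores has changed, so $i\in S\cup S'$. The labels that change are exactly those of $S\cup S'$. ∎

## C Proof of Lemma 2: Overlap with an accurate policy

We first prove the two-function inequality of O'Donnell et al. (2005) in the form that we need. The argument is theirs.

**Lemma 10.** *Let $\phi(g,x)$ be bounded and measurable. Suppose that $|\phi(g,x)-\phi(g,x')|\le\rho_i(x,x')$ for every $g$ whenever $x,x'$ differ only in coordinate $i$. Under a product law, a query algorithm run on $X$ satisfies*
$$\mathbb E[\phi(g,X)]-\mathbb E[\phi(g,X')]\le\sum_i\mathbb P[i\in Q]\,\mathbb E[\rho_i(X,X^{(i)})].$$

*Proof.* Let $I_1,\ldots,I_{|Q|}$ be the coordinates read, followed by the remaining coordinates in increasing order. Let $\mathcal H_s$ be generated by the seed and the first $s$ of these coordinates with their values. Both $I_{s+1}$ and the event $\{|Q|\le s\}$ are $\mathcal H_s$-measurable.

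Let $V^s$ equal $X'$ on $\{I_1,\ldots,I_s\}$ and $X$ elsewhere. Given $\mathcal H_s$, the other coordinates of $X$ and all coordinates of $X'$ are independent and have their original laws. This has two consequences.

First, given $\mathcal H_s$, the vector $V^s$ has the original product law. Since $g$ is $\mathcal H_s$-measurable on $\{|Q|=s\}$, the pair $(g,V^{|Q|})$ has the law of $(g,X')$.

Second, given $\mathcal H_{s-1}$, on the event $\{I_s=i\}$ the pair $(V^{s-1},V^s)$ has the law of $(X,X^{(i)})$.

Since $V^0=X$, telescoping bounds the left side of the claim by
$$\sum_{s,i}\mathbb E\big[\mathbb 1[s\le|Q|,I_s=i]\,\rho_i(V^{s-1},V^s)\big]=\sum_i\mathbb P[i\in Q]\,\mathbb E[\rho_i(X,X^{(i)})].\qquad∎$$

*Proof of Lemma 2.* For answers $g,a,z$, define the score
$$\psi(g,a,z)=\frac{d(g,z)-d(g,a)}{d(a,z)}\quad(a\ne z),\qquad\psi(g,a,a)=0.$$
The triangle inequality gives $|\psi|\le1$. Also $\psi(g,a,z)=-\psi(g,z,a)$ and $\psi(a,a,z)=\mathbb 1[a\ne z]$.

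Let $Z$ be an independent copy of $f(X)$, and put $\phi(g,x)=\mathbb E_Z[\psi(g,f(x),Z)]$. The variables $f(X')$ and $Z$ are i.i.d. and independent of $g$, so antisymmetry gives $\mathbb E[\phi(g,X')]=0$. Moreover,
$$\psi(g,f(X),Z)\ge\mathbb 1[f(X)\ne Z]-2\cdot\mathbb 1[g\ne f(X)].$$
Therefore
$$\mathbb E[\phi(g,X)]-\mathbb E[\phi(g,X')]\ge G-2\,\mathbb P[g\ne f(X)]. \tag{5}$$

We now bound the effect of one arm. Let $x,x'$ differ only in coordinate $i$, and suppose that $a=f(x)$ and $b=f(x')$ are different. Fix $z$, and write $v=d(a,z)$ and $v'=d(b,z)$. By symmetry we may assume $v\ge v'$, so that $v>0$. The identity $v'\psi(g,b,z)=d(g,z)-d(g,b)$ holds even when $v'=0$. Hence
$$\psi(g,a,z)-\psi(g,b,z)=\frac{d(g,b)-d(g,a)}{v}-\psi(g,b,z)\,\frac{v-v'}{v}.$$
Each term has absolute value at most $d(a,b)/v\le w/v$.

By (1) we have $a_i\ne b_i$, so $z_i$ differs from at least one of them. Thus $1/v\le u_i(a,z)+u_i(b,z)$, and
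$$|\psi(g,a,z)-\psi(g,b,z)|\le2w\,\big(u_i(a,z)+u_i(b,z)\big).$$
This also holds when $a=b$. We may therefore apply Lemma 10 with
$$\rho_i(x,x')=2w\,\mathbb E_Z\big[u_i(f(x),Z)+u_i(f(x'),Z)\big].$$
Both $X$ and $X^{(i)}$ have the product law, so $\mathbb E[\rho_i(X,X^{(i)})]=4wr_i$. Combining this with (5) proves the lemma. ∎

## D Proofs of Theorem 3 and Corollary 4: Bayes risk and sample complexity

*Proof of Theorem 3.* Couple TE with the given policy as in Appendix A. Given $\mathcal F_t$, the next request is independent of the tapes and of the seed of $\pi$. Hence
$$\mathbb E[U_t\mid\mathcal F_t]=\sum_ir_i(t)\,\mathbb P[i\in Q_t\mid\mathcal F_t].$$
Lemmas 2 and 9 give $G_t\le2\epsilon_t+4w\,\mathbb E[U_t\mid\mathcal F_t]$. Summing over the rounds,
$$\mathbb E[M_L]=\sum_{t<L}\mathbb E[G_t]\le2L\delta+4w\,\mathbb E\Big[\sum_{t<L}U_t\Big]. \tag{6}$$
A useful request reads an observation that $\pi$ also reads, and TE never reads an observation twice. Thus $\sum_tU_t\le\sum_in_i=\tau$, which gives the first inequality in (2).

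Let $\gamma_t=\mathbb E[G_t]$. Since $G_t=1-\sum_a\mathbb P[f(X)=a\mid\mathcal F_t]^2$, Jensen's inequality shows that $\gamma_t$ is nonincreasing. Given $\mathcal F_L$, the recommendation and the true answer are i.i.d. The error is therefore $\gamma_L\le\mathbb E[M_L]/L$. None of these steps is affected by additional plays, provided that their observations are included in $\mathcal F_t$.

Without additional plays, and with $L=2w\lambda$,
$$R_\lambda\le\Big(1+\frac1{2w}\Big)\mathbb E[M_L]\le(4w+2)(n+\lambda\delta).$$
Taking the infimum over $\pi$ completes the proof. ∎

*Proof of Corollary 4.* Take a policy with error at most $\delta/4$ and finite expected sample size $n$. By (2), $\gamma_L\le\delta/2+4wn/L$, so there is a least $L$ with $\gamma_L\le\delta$. Minimality gives $\mathbb E[M_L]=\sum_{t<L}\gamma_t\ge L\delta$. Hence
$$\mathbb E[M_L]\le4wn+L\delta/2\le4wn+\mathbb E[M_L]/2.$$
Taking the infimum over $n$ proves the first part.

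For the second part, (2) with $L=\lambda$ gives $\mathbb E[M_\lambda]\le4wR^*_\lambda$. It also shows that Algorithm 1 with $L=\lambda$ has risk at most $2\mathbb E[M_\lambda]$. ∎

## E Proof of Theorem 5: All horizons

The factor $e(s)$ in (3) requires more than Lemma 2. We need requests to be useful even on the rare event that the current answer is wrong.

**Lemma 11.** *Consider a product law with $G>0$. Let $a$ be an answer such that $B=\{f(X)\ne a\}$ has probability $\eta\le1/2$. Every query algorithm with error $\epsilon$ satisfies*
$$\eta\le2\epsilon+6w\sum_i\frac{r_i}{G}\,\mathbb P[i\in Q,\,B].$$

*Proof.* Let $h(x)=\mathbb 1[f(x)\ne a]$ and $\iota_i=\mathbb P[h(X)\ne h(X^{(i)})]$. By exchangeability and (1),
$$\iota_i=2\,\mathbb P[f(X)\ne a,\ f(X^{(i)})=a]\le2w\,\mathbb E[u_i(f(X),a)].$$
Keeping only the cases in which exactly one of the two draws equals $a$ gives $r_i\ge2(1-\eta)\mathbb E[u_i(f(X),a)]$. Thus
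$$\iota_i\le\frac{wr_i}{1-\eta}. \tag{7}$$

Use the notation from the proof of Lemma 10, and set $b_s=\mathbb P[B\mid\mathcal H_s]$. For $y>0$, truncate the query algorithm as follows. If it is about to make query $s+1$ while $b_s<y$, halt and output $\hat h=0$. If it finishes without being interrupted, output $\hat h=\mathbb 1[g\ne a]$. Let $Q^y$ be the set read by the truncated algorithm.

The probability that the algorithm is interrupted and $B$ occurs is at most $y$. Hence $\mathbb P[\hat h\ne h(X)]\le\epsilon+y$. Independence and $\eta\le1/2$ give $\mathbb P[\hat h\ne h(X')]\ge\eta$. Lemma 10 with $\phi(\hat h,x)=\mathbb 1[\hat h=h(x)]$ yields
$$(\eta-\epsilon-y)_+\le\sum_i\iota_i\,\mathbb P[i\in Q^y]. \tag{8}$$

The truncated algorithm makes query $s$ only if $b_{s-1}\geq y$. Therefore
$$\int_0^\infty\mathbb P[i\in Q^y]\,\mathrm dy\le\sum_s\mathbb E\big[\mathbb 1[s\le|Q|,I_s=i]\,b_{s-1}\big]=\mathbb P[i\in Q,\,B].$$
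Integrating (8) over $y$ and using (7),
$$\eta(\eta-2\epsilon)\le(\eta-\epsilon)_+^2\le\frac{2wG}{1-\eta}\sum_i\frac{r_i}{G}\,\mathbb P[i\in Q,\,B].$$
Finally, $0<G\le1-(1-\eta)^2\le3\eta(1-\eta)$. Dividing by $\eta$ proves the lemma. ∎

*Proof of Theorem 5.* Take a policy with $\tau\le n$ and error $\delta$. When $G_t>0$, anytime TE plays arm $i$ with conditional probability $r_i(t)/G_t$. As before, $\sum_tU_t\le n$. Let
$$e_t=1-\max_a\mathbb P[f(X)=a\mid\mathcal F_t].$$
Then $e_t\le G_t$, and $e(t)=\mathbb E[e_t]$ is nonincreasing.

**(1) The window inequality.** Let $a$ be the most probable answer at time $s$, and let $B=\{f(X)\ne a\}$. For $t\ge s$, set $\eta_t=\mathbb P[B\mid\mathcal F_t]$, and let $\sigma=\inf\{t\ge s:\eta_t>1/2\}$. We have $\mathbb P[B]=e(s)$. The maximal inequality for the martingale $\eta_t$ gives $\mathbb P[\sigma<\infty]\le2e(s)$.

For $s\le t<\sigma$, we use $e_t\le\eta_t$ and Lemma 11. For $t\ge\sigma$, we use $e_t\le G_t\le1$ and Lemma 2. Both lemmas apply by Lemma 9, and together they give
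$$e_t\le2\epsilon_t+6w\,\mathbb E[U_t\mathbb 1_B\mid\mathcal F_t]+4w\,\mathbb 1[\sigma\le t]\,\mathbb E[U_t\mid\mathcal F_t].$$
This inequality is trivial when $G_t=0$. Taking expectations and summing,
$$\sum_{t=s}^{s+T-1}e(t)\le2T\delta+6wn\,\mathbb P[B]+4wn\,\mathbb P[\sigma<\infty]\le2T\delta+14wn\,e(s).$$
The infimum over policies gives (3).

**(2) Fixed budgets.** With $T=28wn$, monotonicity and (3) give $e(s+T)\le e(s)/2+2e^*(n)$. Iterating $k$ times proves the first inequality in (4).

**(3) Cumulative error.** Put $t_k=56w(2^k-1)$ and $S_k=\sum_{t_k\le t<t_{k+1}}e(t)$. Apply (3) to this window with $n=2^k$. For $k\ge1$, monotonicity gives $e(t_k)\le S_{k-1}/(28w2^k)$. Since $e(0)=e^*(0)$, we obtain
$$S_0\le126w\,e^*(0),\qquad S_k\le\tfrac12S_{k-1}+112w\,2^ke^*(2^k)\quad(k\ge1).$$
Let $m$ be the largest index with $t_m\le T$. Summing these inequalities,
$$\sum_{k\le m}S_k\le252w\,e^*(0)+224w\sum_{k=1}^m2^ke^*(2^k).$$
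For $1\le k\le m$, we have $2^k\le T$ and $2^ke^*(2^k)\le2\sum_{2^{k-1}<t\le2^k}e^*(t)$. This proves the second inequality in (4). ∎

## F Proofs of Theorems 6 and 7: Necessity of the width

### F.1 Posterior-based sampling rules

Choose $v\in\mathbb R^K$ whose only two maximizers $S,S'$ have a symmetric difference $D$ of size $w$. Let $\beta\le1/2$ be the reciprocal of an integer.

**(1) The prior.** For $i\in D$, let $\xi_i$ independently equal $-1/w$ with probability $\beta^2$, and $1$ otherwise. Set $\theta_i=v_i+\zeta\xi_i$ on $S\setminus S'$, set $\theta_i=v_i-\zeta\xi_i$ on $S'\setminus S$, and set $\theta_i=v_i$ elsewhere.

For small $\zeta>0$, the best set is always $S$ or $S'$. Their weights differ by $\zeta\sum_{i\in D}\xi_i$. Hence the answer is $S'$ exactly when every $\xi_i$ is negative, which has probability $\beta^{2w}$. Let $\lambda=\beta^{-2w-2}$.

**(2) The models.** There is one model for each $j\in D$. A play of arm $j$ reveals $\theta_j$ with probability $\beta$. A play of any other arm of $D$ reveals its parameter with probability $\beta^2$. These events are independent of each other and of $\theta$. All remaining observations are blank.

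In model $j$, consider the policy that plays arm $j$ until it is revealed, and reveals the rest of $D$ only if $\xi_j<0$. It never errs, so
$$R^*_\lambda\le1/\beta+w.$$

**(3) The lower bound.** Run a posterior-based sampling rule indefinitely, and let $\sigma$ be the time of its first non-blank observation. Before $\sigma$ the posterior equals the prior. Stopping before $\sigma$ therefore incurs a conditional expected penalty of at least $\lambda\beta^{2w}=\beta^{-2}$. For any stopping rule and recommendation,
$$R_\lambda\ge\mathbb E[\min(\sigma,\beta^{-2})].$$

Fix the seed. The arms chosen while all observations are blank are the same in every model. Let $m_j(t)$ count the plays of $j$ among the first $t$ of them. In model $j$, the probability of $\sigma>t$ is at least $(1-\beta)^{m_j(t)}(1-\beta^2)^t$. Since $\sum_jm_j(t)\le t$, convexity shows that its average over $j\in D$ is at least $z^t$, where $z=(1-\beta)^{1/w}(1-\beta^2)$.

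The average risk over the $w$ models is thus at least
$$\sum_{0\le t<\beta^{-2}}z^t=(1+o(1))\,\frac w\beta\qquad(\beta\to0).$$
This bound does not depend on the sampling rule, so a sufficiently small $\beta$ proves Theorem 6. ∎

### F.2 Polynomial-time policies

We use the following theorem of Dinur et al. (2005). For every $k\ge3$ and $\varepsilon>0$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within a factor $k-1-\varepsilon$.

Let $k=w/2$. Take such a hypergraph $(V,E)$ with $v$ vertices and minimum cover size $c\ge1$. Create one arm for each vertex, with independent parameters $\theta_i\sim\mathrm{Bernoulli}(v^{-2})$. Add an arm $0$ with the constant parameter $k-1/2$. Let
$$\mathcal S=E\cup\{\{0\}\},\qquad\lambda=v^{2k+1}.$$
Then $w(\mathcal S)\le2k=w$, and the answer is $\{0\}$ exactly when no hyperedge has all its parameters equal to one.

One policy reads a minimum cover, stops if it sees only zeros, and otherwise reads every vertex. It never errs, so $R^*_\lambda\le c(1+1/v)$.

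Now take a polynomial-time policy with ratio $\rho$. Simulate it with every vertex showing zero, and let $Q$ be the set of vertices it plays. Given the seed, the true parameters vanish on $Q$ with probability at least $1-1/v$. In that case the real run coincides with the simulation.

Condition on this event, and suppose that $Q$ is not a cover. The probability that the answer is not $\{0\}$ then lies in $[v^{-2k},1/v]$, so every recommendation errs with probability at least $v^{-2k}$. Hence
$$R_\lambda\ge(1-1/v)\,\mathbb E\big[|Q|+v\,\mathbb 1[Q\text{ is not a cover}]\big].$$

Output $Q$ if it is a cover, and $V$ otherwise. The resulting cover has expected size at most $\rho c(v+1)/(v-1)$. Fix $\rho'$ with $\rho<\rho'<k-1$. For large $v$, Markov's inequality and repetition produce a cover of size at most $\rho'c$ with high probability, in polynomial time. Small instances are solved by enumeration. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$ and proves Theorem 7. ∎

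## G Proof of Theorem 8: Side observations

Let the competing policy play action $j$ a total of $m_j$ times. Then $\tau=\sum_jm_j$ and $n_i=\sum_{j:i\in A_j}m_j\le\tau$. Lemma 9, inequality (6), and the error bound in (2) hold with the same proofs. It remains to count the useful requests. We split them by the value of $\bar y_i$ just before the request for arm $i$ is served. There are none if $\tau=0$.

**(1) Useful requests with $\bar y_i\le n_i$.** Consider the nondecreasing potential $\Phi=\sum_jm_j\log y_j$, which is finite after the first request. For a request of this type, we have $n_i\ge1$, and $\bar y_i\le n_i+1$ after the first serving step. The second step therefore raises $\Phi$ by at least
$$n_i\log\Big(1+\frac1{n_i+2}\Big)\ge\frac{n_i}{n_i+3}\ge\frac14.$$

Each request adds at least $1/J$ to every weight and at most $2$ to their sum. After $\ell$ requests, all weights thus lie in $[\ell/J,2\ell]$. In particular, requests of this type occur only among the first $J\tau+1$. From the end of request $\tau$ to the end of any request numbered at most $J\tau+1$, the potential increases by at most
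$$\tau\log\frac{4J\tau}{\tau/J}=2\tau\log(2J).$$
There are consequently at most $\tau+8\tau\log(2J)$ requests of this type.

**(2) Useful requests with $\bar y_i>n_i$.** A Poisson variable $P$ with mean $\mu$ satisfies $\mathbb E[e^{-P}]\le e^{-\mu/2}$. Hence $\exp(\kappa\bar y_i/2-N_i)$, evaluated between rounds, is a nonnegative supermartingale starting at $1$.

Suppose that a request of this type is made while $N_i=\ell-1$. Then $\bar y_i>n_i\ge\ell$, so the supermartingale is at least $(2K)^\ell$. It ever reaches this level with probability at most $(2K)^{-\ell}$. At most one request for $i$ is made at each value of $N_i$, because serving it increases $N_i$.

The event $\{\tau\ge1\}$ is determined by the seed of the competing policy, so it is independent of these supermartingales. The expected number of requests of this type is therefore at most
$$\mathbb P[\tau\ge1]\;K\sum_{\ell\ge1}(2K)^{-\ell}\le\mathbb E[\tau].$$

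**(3) Conclusion.** Let $\Lambda=2+8\log(2J)$. By (6) with $L=\lambda$,
$$\mathbb E[M_\lambda]\le2\lambda\delta+4w\Lambda\,\mathbb E[\tau],$$
and hence $\mathbb E[M_\lambda]\le4w\Lambda R^*_\lambda$. A request uses at most $2\kappa+1$ actions in conditional expectation, and $\lambda$ times the error is at most $\mathbb E[M_\lambda]$. Thus
$$R_\lambda\le(2\kappa+2)\,\mathbb E[M_\lambda]\le8w\Lambda(\kappa+1)\,R^*_\lambda .\qquad∎$$
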